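# On the Cost of Old Constraint Gradients in Schittkowski's Sequential Quadratic Programming Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schittkowski's sequential quadratic programming method keeps an old gradient for every inequality constraint whose value exceeds a threshold $\epsilon$ and whose multiplier estimate vanishes. Its convergence theorem holds for each $\epsilon>0$ and gives no rate. For every small $\eta>0$, we construct a smooth nonconvex problem with six variables and three constraints whose gradients are everywhere independent. With identity Hessian approximations and any $0<\epsilon<1/3$, the method needs at least $c/(\eta\min(\epsilon,\eta))$ iterations to reduce the Kuhn-Tucker residual to $\eta$. With $\epsilon=0$, its iterates on the same problem are bounded, but no accumulation point is a Kuhn-Tucker point. Conversely, for a fixed number of constraints, Lipschitz continuous gradients, and uniform bounds on the problem functions and subproblems, $C_\kappa/(\eta\min(\epsilon,\eta)^{1+\kappa})$ iterations suffice for every $\kappa>0$. The examples satisfy these assumptions uniformly, so the exponents are best possible.

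## 1. Introduction

This paper concerns the nonlinear program

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
x\in\mathbb R^n: & g_j(x)=0,\quad j=1,\dots,m_e,\\
& g_j(x)\ge 0,\quad j=m_e+1,\dots,m.
\end{array}\tag{1}
$$

Schittkowski [8] combined the sequential quadratic programming method of Wilson, Han [5], and Powell [7] with an augmented Lagrangian line search and an "active set" strategy. The gradient of an inequality constraint is recomputed only if its value is at most $\epsilon$ or its multiplier estimate is positive. The other constraints enter the subproblem with their current values and their most recently computed gradients.

Theorem (4.7) of [8] shows that, under boundedness assumptions, some accumulation point is a Kuhn-Tucker point. It makes no distinction between large and small positive thresholds, and [8] suggests $\epsilon=10^{-7}$ or the stopping tolerance. We determine how far this theorem can be strengthened.

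1. *There is no rate that is uniform in $\epsilon$.* For each small $\eta$ there is a problem on which the method, with $B_k=I$ and any $0<\epsilon<1/3$, needs at least $c/(\eta\min(\epsilon,\eta))$ iterations to reach accuracy $\eta$. Function values, first and second derivatives, and multipliers are bounded along the run, independently of $\epsilon$ and $\eta$.
2. *The theorem does not extend to $\epsilon=0$.* On the same problem all its other hypotheses can be met, but no accumulation point is a Kuhn-Tucker point.
3. *The exponents in the first statement are exact.* Under Assumption (2.2) below, a quantitative form of the hypotheses of [8] with Lipschitz continuous gradients, the lower bound is matched up to a factor $C_\kappa\min(\epsilon,\eta)^{-\kappa}$ for every $\kappa>0$.

The loss comes from an interaction between two parts of the method. An old gradient can make the search direction very short at a point that is far from stationary. The penalty rule divides by the squared length of this direction, so the penalty parameters become very large. They then permit a substantial increase of the objective function and force a long sequence of short steps. The example repeats this process.

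Gill, Murray, Saunders, and Wright [4] analyse an augmented Lagrangian line search with a possibly unbounded penalty parameter and current gradients. Curtis, O'Neill, and Robinson [3, Theorem 1] prove an $O(\eta^{-2})$ bound for a method with an $L_1$ merit function, current gradients, and equality constraints of uniformly full rank. Active set strategies for very many constraints are developed further in [9]. We know of no earlier bound in terms of the threshold for the strategy of [8].

Two classical examples are related to ours. Wolfe [10] shows that ignoring nearly active constraints can make a gradient method converge to a nonoptimal point. Here all constraints remain in the subproblem, and the iterates do not converge. Chamberlain [2] obtains cycles with an $L_1$ merit function whose weights can decrease. Our example also works with nondecreasing penalty parameters. Building a function around prescribed iterates is a familiar technique, cf. Cartis, Gould, and Toint [1], and the rejection of steps because of constraint curvature goes back to Maratos [6].

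Section 2 states the algorithm and a descent estimate. The example is constructed in Section 3, and the upper bound is proved in Section 4. Section 5 discusses the choice of the threshold and the limits of the results.

## 2. Basic concepts

Let $L(x,u)=f(x)-\sum_j u_jg_j(x)$. For multipliers with $u_j\ge0$, $j>m_e$, we measure the violation of the Kuhn-Tucker conditions by

$$
\operatorname{res}(x,u)=\|\nabla_xL(x,u)\|+\sum_{j=1}^m|u_jg_j(x)|+\sum_{j\le m_e}|g_j(x)|+\sum_{j>m_e}|\min(0,g_j(x))| .
$$

The line search function of [8] can be written as

$$
\phi_r(x,v)=f(x)-\sum_{j=1}^m\left(v_j\bar g_j-\tfrac12r_j\bar g_j^2\right),\qquad
\bar g_j=\begin{cases}g_j(x),&j\le m_e,\\ \min(g_j(x),v_j/r_j),&j>m_e.\end{cases}\tag{2}
$$

Put $\pi_j=v_j-r_j\bar g_j$, so that $\pi_j\ge0$ for $j>m_e$. Then

$$
\nabla_x\phi_r=\nabla f-\sum_j\pi_j\nabla g_j,\qquad
\frac{\partial\phi_r}{\partial v_j}=-\bar g_j,\qquad
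\frac{\partial\phi_r}{\partial r_j}=\tfrac12\bar g_j^2.\tag{3}
$$

Fix $0<\beta\le\bar\beta<1$, $0<\mu<\frac12$, $0<\bar\delta<1$, and a threshold $\epsilon\ge0$.

**(2.1) Algorithm:**

0) Choose $x_1$. Set $v_1=0$, and $r_j^{(1)}=1$, $a_j=\nabla g_j(x_1)$ for all $j$. For $k=1,2,\dots$ perform the following steps.

1) Let $J_k^*$ consist of all $j\le m_e$ and all $j>m_e$ with $g_j(x_k)\le\epsilon$ or $v_j^{(k)}>0$. Let $K_k^*$ be its complement. Replace $a_j$ by $\nabla g_j(x_k)$ for $j\in J_k^*$.

2) For a symmetric positive definite $B_k$ and some $\rho_k\ge1$, compute the solution $(d_k,\delta_k)$ and a multiplier $u_k$ of

$$
\begin{array}{ll}
\text{minimize}&\frac12d^TB_kd+\nabla f(x_k)^Td+\frac12\rho_k\delta^2\\
d\in\mathbb R^n,\ 0\le\delta\le1:& w_j=0\ \ (j\le m_e),\qquad w_j\ge0\ \ (j>m_e),
\end{array}\tag{4}
$$

where $w_j=a_j^Td+(1-\delta)g_j(x_k)$ for $j\in J_k^*$, and $w_j=a_j^Td+g_j(x_k)$ for $j\in K_k^*$. Stop if $d_k=0$.

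3) With $\min\big(1,k/\sqrt{r_j^{(k)}}\big)\le\sigma_j^{(k)}\le1$, set

$$
r_j^{(k+1)}=\max\big(\sigma_j^{(k)}r_j^{(k)},\hat r_j^{(k)}\big),\qquad
\hat r_j^{(k)}=\frac{2m(u_j^{(k)}-v_j^{(k)})^2}{(1-\delta_k)d_k^TB_kd_k}.\tag{5}
$$

4) Let $\varphi_k(\alpha)=\phi_{r_{k+1}}(x_k+\alpha d_k,\,v_k+\alpha(u_k-v_k))$. Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\beta,\bar\beta]$ until

$$
\varphi_k(\alpha)\le\varphi_k(0)+\mu\alpha\varphi_k'(0).\tag{6}
$$

Call the result $\alpha_k$. Set $x_{k+1}=x_k+\alpha_kd_k$ and $v_{k+1}=v_k+\alpha_k(u_k-v_k)$.

Our results hold for all choices of $\rho_k$, $\sigma_j^{(k)}$, and the reduction factors. In [8], $\sigma_j^{(k)}$ equals its lower bound, and the factors come from safeguarded quadratic interpolation. By Lemma (4.4) there, they lie in $[\beta,\bar\beta]$ with $\bar\beta=\max(\beta,1/(2(1-\mu)))$.

We count iterations from one, since $k=0$ in Step 3 could produce a zero penalty parameter. Thus $r_j^{(k)}\ge1$ always, and a penalty parameter cannot decrease when it is at most $k^2$. Note also that $v_j^{(k)}\ge0$ for $j>m_e$.

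**(2.2) Assumption:** *There are $\Lambda\ge1$ and a convex set $X$ containing all $x_k$ and $x_k+d_k$ such that*

*(i) $|f|$, $|g_j|$, $\|\nabla f\|$, $\|\nabla g_j\|\le\Lambda$ on $X$, and the gradients have Lipschitz constant $\Lambda$ on $X$;*

*(ii) $\|d_k\|$, $\|u_k\|$, $\|B_k\|\le\Lambda$ and $d_k^TB_kd_k\ge\|d_k\|^2/\Lambda$;*

*(iii) $\delta_k\le\bar\delta$.*

The algorithm in [8] has further safeguards for the cases $\delta_k>\bar\delta$ and $\varphi_k'(0)\ge0$. The first case is excluded by (iii), with $\rho_k$ understood as the value finally used. The second is excluded by the following variant of Theorem (4.2) of [8]. Within an iteration we often omit $k$ and write $r_j$ for $r_j^{(k+1)}$.

**(2.3) Lemma:** *If $d\ne0$ and $\delta<1$, then $Q=-\varphi'(0)$ satisfies*

$$
Q\ge\tfrac14d^TBd+\tfrac13(1-\delta)\sum_jr_j\bar g_j^2+\sum_{j>m_e}\pi_jw_j+\sum_{j\in K^*}u_jg_j,\tag{7}
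$$

*and all terms on the right are nonnegative.*

**Proof:** The optimality conditions of (4) give $Bd+\nabla f=\sum u_ja_j$ and $u_jw_j=0$. For $j\in K^*$ we have $v_j=\bar g_j=\pi_j=0$. Hence, by (3),

$$
Q=d^TBd+\sum_{j\in K^*}u_jg_j+\sum_{j\in J^*}\big[(1-\delta)(u_j-\pi_j)g_j+\pi_jw_j+(u_j-v_j)\bar g_j\big].
$$

Since $u_jg_j\ge u_j\bar g_j$ and $\pi_jg_j=\pi_j\bar g_j$, each bracket is at least

$$
(1-\delta)r_j\bar g_j^2+(2-\delta)(u_j-v_j)\bar g_j+\pi_jw_j
\ \ge\ \tfrac13(1-\delta)r_j\bar g_j^2-\frac{3(u_j-v_j)^2}{2(1-\delta)r_j}+\pi_jw_j .
$$

By (5), the subtracted terms sum to at most $\frac34d^TBd$. ∎

We shall use two consequences of the optimality condition for $\delta$. If $\delta>0$, then $\rho\delta\le-\sum_{J^*}u_jg_j$. Conversely, a solution of (4) with $\delta$ fixed at zero solves (4) itself whenever its multiplier satisfies $\sum_{J^*}u_jg_j\ge0$.

## 3. The example

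In this section $B_k=I$, $m_e=1$, $m=3$, and $0\le\epsilon<\frac13$. The variables are $x=(t,s,y,z,q,p)$, with unit vectors $e_t,\dots,e_p$. The letters $c,C$ denote positive constants depending only on $\mu$.

The iterates will travel back and forth in $t$, on $s=0$ in one direction and on $s=1$ in the other. Each passage is called a *lap*. The equality constraint is curved along most of a lap, which makes progress slow. The third constraint brings the iterates to a prescribed point, whatever the preceding steplengths were. An old gradient of the second constraint then produces a step of length $p$, and $p$ is reduced for the next lap.

Put $\lambda=\frac12-\mu$, and choose $M\ge20$ with

$$
3\lambda^2M^2\ge21+3M.\tag{8}
$$

Set

$$
A=\sqrt\lambda\,M,\qquad K=2M+10,\qquad f_0=-16-3\lambda^2M^2,\qquad h_i=\lambda^ih_0 .
$$

Here $0<h_0\le\min(\lambda,1/(2M))$ is sufficiently small, depending only on $\mu$. Let $0<\omega\le h_0$ be sufficiently small, depending on $\mu$ and $\bar\delta$, and let

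$$
T=2\pi\lceil1/\omega\rceil,\qquad\tau=t-T-3 .
$$

In particular, we require $\omega(T+2)\le7$. Choose three $C^\infty$ functions of $t$ as follows.

- $F$ is concave, $F(0)=0$, $F'=-\omega$ for $t\le T+2$, and $F'=-1$ for $\tau\ge0$. Thus $F\ge-10$ for $\tau\le2$.
- $S=b\sin t$ for $t\le T$, and $S=0$ for $t\ge T+1$. The absolute constant $b>0$ is so small that $|S|,|S'|,|S''|\le1$.
- $Z(0)=2$, $Z'(0)=-1$, $Z\ge\frac13$ everywhere, and $Z\ge1$ for $\tau\le0$. Furthermore, $Z=1-\tau$ for $0\le\tau\le\frac12$, $Z\le\frac12$ for $\frac12\le\tau\le1$, $Z=\tau-\frac12$ for $1\le\tau\le2$, and $Z=2$ for $\tau\ge3$.

All transitions can be made on intervals of fixed length, so we take $F''$, $Z$, $Z'$, $Z''$ bounded by an absolute constant.

Let $g_3=q+Z(t)$. With $\xi=\tau-5$ and $\zeta=z-2$, define the other functions on five regions:

| Region | $f$ | $g_1$ | $g_2$ |
|---|---|---|---|
| I: $\tau\le\frac74$ | $F(t)+\frac12(y+S(t))^2+\frac12q^2$ | $y+S(t)$ | $z+K$ |
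| II: $2\le\tau\le3$ | $-13+\frac12(\tau-4)^2$ | $y$ | $z+K$ |
| III: $\frac{15}4\le\tau\le\frac{17}4$ | $-13-(\tau-4)-2z$ | $y$ | $z-(\tau-4)$ |
| IV: $\frac{19}4\le\tau\le\frac{21}4$ | $f_0+M(y+p)+2(\zeta-\xi)-\frac12(A+1)\xi^2$ | $y+p$ | $\zeta+\xi+(A+1)y+p$ |
| V: $\tau\ge\frac{27}4$ | $\frac12\big((\tau-7)^2+(s-1)^2+y^2+z^2\big)+\mu p^2$ | $y-z$ | $z+K$ |

Join these formulas by a fixed smooth partition of unity in $\tau$, so that each holds in a neighbourhood of its region.

Let $\iota$ be the isometry that replaces $(t,s)$ by $(T+10-t,\,1-s)$. Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(s)=1$ for $s\le\frac13$ and $\chi(s)=0$ for $s\ge\frac23$. Replace each of the four functions $G=f,g_1,g_2,g_3$ by

$$
\chi(s)G(x)+(1-\chi(s))G(\iota x).
$$

This defines the problem, which does not depend on $\epsilon$. The starting point is $x_1=(0,0,0,0,0,h_0)$.

On $X=[-1,T+11]\times[-3,3]^5$, the functions and their first two derivatives are bounded by a constant depending only on $\mu$. At every point of $\mathbb R^6$,

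$$
\frac{\partial(g_1,g_2,g_3)}{\partial(y,z,q)}=\begin{pmatrix}1&-\gamma_1&0\\ \gamma_2&1&0\\0&0&1\end{pmatrix}\qquad\text{with }\gamma_1,\gamma_2\ge0 .
$$

The determinant is at least one, so the constraint gradients are independent.

Since $B_k=I$, the algorithm is invariant under $\iota$, and we describe odd-numbered laps in the reflected coordinates. We say that lap $i$ *starts regularly* at iteration $k$ if

$$
x_k=(0,0,0,0,0,h_i),\qquad v_k=0,\qquad\|a_2\|\le M+4,\qquad a_3=e_q-e_t,\tag{9}
$$

and, in the case $i\ge1$,

$$
k\ge\frac{3M}{h_{i-1}},\qquad r_1^{(k)}=6\Big(\frac M{h_{i-1}}-\frac12\Big)^2,\qquad r_2^{(k)}=6\Big(\frac2{h_{i-1}}-\frac12\Big)^2,\qquad r_3^{(k)}\le6M^2.\tag{10}
$$

Lap $0$ starts regularly at $k=1$. Under (10), the first two penalty parameters lie in $[6M^2,k^2]$. They therefore remain constant as long as the values $\hat r_j$ in (5) are at most $6M^2$.

In every subproblem below, the rows $a_j$ with $w_j=0$ are independent, so the multiplier is unique. Also, $w_2>0$ whenever $g_2\ge K-1$, $\|a_2\|\le M+4$, and $\|d\|\le2$.

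**(3.1) Lemma:** *Suppose that lap $i$ starts regularly. After finitely many iterations, say $N_i$, the algorithm reaches*

$$
\tau=4,\quad s=y=z=q=0,\quad p=h_i,\qquad v=0,\qquad a_3=e_q+e_t.\tag{11}
$$

*In these iterations $\delta_k\le\bar\delta$ and $\hat r_j\le6M^2$. There is $c_1>0$, depending only on $\mu$, such that*

$$
N_i\ge\max\Big(\frac4{\omega^2},\ \frac{c_1}{\omega h_i}\Big).\tag{12}
$$

**Proof:** *a) The curved part.* Consider the iterations up to and including the first that starts at $t\ge T+1$. Write $G_k=g_1(x_k)$. We show by induction that $|G_k|\le\omega/2$.

If the two inequality constraints are omitted, the solution of (4) satisfies

$$
d=\omega e_t+(u_1-G_k)(S'e_t+e_y),\qquad u_1-G_k=-\frac{(1-\delta)G_k+\omega S'}{1+S'^2}.
$$

Its $t$-component is $d_t=(\omega-(1-\delta)G_kS')/(1+S'^2)$. Consequently

$$
\tfrac14\omega\le d_t\le\tfrac32\omega,\qquad\|d\|\le2\omega,\qquad|u_1|\le\tfrac32\omega,\qquad\delta\le|u_1G_k|\le\omega^2\le\min(\tfrac12,\bar\delta).
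$$

The omitted constraints hold strictly, so this is the solution of (4). Their multipliers stay zero, and they contribute nothing to $\varphi_k$. Since $v_1$ is a convex combination of zero and earlier values of $u_1$, we get $\hat r_1\le1728\le6M^2$.

With $\Delta t_k=\alpha_kd_t$, Taylor's formula gives

$$
G_{k+1}=(1-\alpha_k(1-\delta_k))G_k+\tfrac12S''(\tilde t_k)(\Delta t_k)^2\tag{13}
$$

for some $\tilde t_k\in[t_k,t_{k+1}]$. Thus $|G_{k+1}|\le(1-\alpha_k/2)\omega/2+\frac98\alpha_k\omega^2\le\omega/2$, which completes the induction.

Within this lap, $\varphi_k''$ is bounded and $\varphi_k'(0)\le-\omega^2/64$ by (7). The steplengths are therefore bounded away from zero, and $t\ge T+1$ is reached. This takes at least $2T/(3\omega)\ge4/\omega^2$ iterations.

At the first iterate with $t\ge T+1$ we have $\delta=0$, $u=0$, and $d=\omega e_t-G_ke_y$. Hence

$$
\varphi(\alpha)=F(t)-\alpha\omega^2+(1-\alpha)^2E
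$$

for a number $E$ independent of $\alpha$. It follows that $\varphi(1)-\varphi(0)\le\frac12\varphi'(0)<0$. The unit step is accepted and gives $y=0$, $v=0$, and $t\le T+2$.

*b) The number of steps.* For $i=0$, (12) follows from $\omega\le h_0$. Let $i\ge1$, so that $r=r_1$ is constant during part a).

The merit function decreases from $0$ to a value of at least $-7$. By (6) and (7), $\sum\alpha_krG_k^2\le42/\mu$. Since the merit function stays nonpositive, $\frac12rG_k^2\le7+|v_1G_k|\le8$. Moreover, $\sum\alpha_k\le4(T+2)/\omega\le28/\omega^2$. The Cauchy-Schwarz inequality now gives

$$
|G_k|\le\frac4{\sqrt r},\qquad\sum\alpha_k|G_k|\le\frac C{\omega\sqrt r}.\tag{14}
$$

The interval $[0,T]$ contains $\lceil1/\omega\rceil$ disjoint intervals of length $2\pi/3$ on which $S''\ge b/2$. The steps contained in any one of them are consecutive and advance $t$ by at least $2\pi/3-3\omega\ge1$. Let $\sum'$ denote summation over the steps contained in these intervals. We telescope (13) on each interval and use (14) to obtain

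$$
\frac b4\sum\nolimits'(\Delta t_k)^2\le\frac{8\lceil1/\omega\rceil}{\sqrt r}+\sum\alpha_k|G_k|\le\frac C{\omega\sqrt r},\qquad\sum\nolimits'\Delta t_k\ge\frac1\omega .
$$

Therefore

$$
N_i\ge\frac{(\sum'\Delta t_k)^2}{\sum'(\Delta t_k)^2}\ge\frac{c\sqrt r}\omega .
$$

Since $\sqrt r\ge1/h_{i-1}=\lambda/h_i$, this proves (12).

*c) Arrival at (11).* In the remaining steps $\delta=0$. While $\tau\le0$, the direction is $d=-F'(t)e_t$, because $Z\ge1\ge|F'|$. Unit steps are accepted by the concavity of $F$. Thus an iterate with $0<\tau\le1$ is reached.

Here the old row $a_3=e_q-e_t$ becomes binding. With $\vartheta=(1-Z)/2\in(0,\frac13]$, the solution is

$$
d=(1-\vartheta)e_t+\vartheta e_q,\qquad u=(0,0,\vartheta).
$$

By the definition of $Z$, the unit step ends at a point with $1<\tau\le\frac74$. It is accepted, since $\varphi'(0)=-(1-\vartheta)$ and

$$
\varphi(1)-\varphi(0)\le-(1-\vartheta)+\tfrac12\vartheta^2\le\tfrac12\varphi'(0).
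$$

Now $v_3=\vartheta>0$, so $a_3$ is replaced by $e_q+e_t$. The next solution is $d=e_t-\vartheta e_q$, $u=0$. The unit step ends in region II with $q=0$. It is accepted because $\varphi(0)\ge-10$, $\varphi'(0)\ge-\frac{10}9$, and $\varphi(1)\le-11$. In these two steps $\hat r_3\le6$.

Finally, in region II we have $d=(4-\tau)e_t$, $u=0$, and $\varphi(1)-\varphi(0)=\frac12\varphi'(0)$. The unit step leads to (11). ∎

From now on we also require $\omega\le c_1/(3M)$. By (12), the iteration index at (11) then satisfies

$$
k\ge3M/h_i.\tag{15}
$$

**(3.2) Lemma:** *If lap $i$ starts regularly and $h_i>\epsilon$, then four unit steps with $\delta_k=0$ lead from (11) to a regular start of lap $i+1$.*

**Proof:** Write $h=h_i$. The constants in the $O(h)$ terms depend only on $\mu$, so inequalities that are strict in the limit $h\to0$ hold for all $h\le h_0$ if $h_0$ is small. In all four steps, $w_3>0$ and $u_3=v_3=0$. Each pair $(d,u)$ below satisfies the optimality conditions of (4) with $\delta=0$, including $\sum_{J^*}u_jg_j\ge0$.

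*a) A gradient is stored.* At (11) we have $g_2=0$, so $a_2$ is replaced by $e_z-e_t$. The solution is $d=e_t+2e_z$, $u=0$, with $w_2=1$. The unit step ends at $\xi=\zeta=y=0$, where $g_1=g_2=h$.

We have $r_1\le6\lambda^2M^2/h^2$. This follows from (10) for $i\ge1$, and from $r_1\le6M^2$ and $h_0\le\lambda$ for $i=0$. Hence

$$
\varphi(0)=-13,\qquad\varphi'(0)=-5,\qquad\varphi(1)=f_0+Mh+\tfrac12r_1h^2\le-15.5,
$$

and the step is accepted.

*b) The stored gradient produces a short step.* Since $g_2=h>\epsilon$ and $v_2=0$, the row $a_2$ is retained. We have $\nabla g_1=e_y+e_p$ and $\nabla f=M\nabla g_1+2a_2$. The solution is

$$
d=-\tfrac h2(\nabla g_1+a_2),\qquad u=(M-\tfrac h2,\ 2-\tfrac h2,\ 0),\qquad\|d\|=h .
$$

Rule (5) gives

$$
r_1=6\Big(\frac Mh-\frac12\Big)^2,\qquad r_2=6\Big(\frac2h-\frac12\Big)^2,\tag{16}
$$

because these numbers exceed the previous parameters. By (15) they are at most $k^2$, so they can never decrease.

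The unit step ends at $\xi=p=h/2$, $\zeta=y=-h/2$. There $g_1=0$ and $g_2=-Ah/2$. From (2) and (3),

$$
\varphi(0)=f_0+3M^2+O(h),\qquad\varphi'(0)=-6M^2+O(h),\qquad\varphi(1)=f_0+3A^2+O(h).
$$

Thus $\varphi(0)+\mu\varphi'(0)-\varphi(1)=3\lambda M^2+O(h)>0$, and the step is accepted.

*c) The objective function increases.* Now $a_2$ is replaced by $e_t+e_z+(A+1)e_y+e_p$, whose norm is at most $M+4$. The solution is

$$
d=\big(2+\tfrac12(A+1)h\big)e_t-2e_z,\qquad u=(M,0,0),
$$

with $a_2^Td=\frac12(A+1)h$ and $w_2=h/2$. All $\hat r_j$ are at most $6M^2$, so (16) remains valid. The unit step ends in region V at

$$
\tau=7+\tfrac12(A+2)h,\qquad y=z=-\tfrac h2,\qquad p=\tfrac h2,
$$

where $g_1=0$ and $g_2=K-h/2$. We find

$$
\varphi(0)=f_0+3A^2+O(h),\qquad\varphi'(0)=-8-6A(A+1)+O(h),\qquad\varphi(1)=\tfrac12+O(h).
$$

By (8),

$$
\varphi(0)+\mu\varphi'(0)=-16+3\lambda^2M^2-\mu(8+6A)+O(h)\ge1+O(h).
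$$

The step is accepted.

*d) The turn.* The row $a_2$ is retained. Since $y=z$, the direction $d=-\nabla f$ satisfies $\nabla g_1^Td=0$. Also $1\le\|d\|\le2$. Thus $d$ solves (4) with $u=0$, and $\hat r_j\le6M^2$.

The unit step ends at $t=T+10$, $s=1$, $y=z=q=0$, and $p=(1-2\mu)h/2=h_{i+1}$. Hence $\varphi(1)=0$. As $\varphi'(0)=-\|d\|^2$ and $\varphi(0)=f\ge\frac12\|d\|^2$, the step is accepted.

In the reflected coordinates, the new point is $(0,0,0,0,0,h_{i+1})$, and the row $a_3=e_q+e_t$ reads $e_q-e_t$. This proves (9) for lap $i+1$. Condition (10) follows from (15), (16), and the bounds on $\hat r_3$. ∎

**(3.3) Theorem:** *There are positive constants $c,\eta_0,\Lambda_0$, depending only on $\mu$ and $\bar\delta$, with the following property. For every $0<\eta\le\eta_0$ there are a starting point and a $C^\infty$ problem (1), with $n=6$, $m=3$ and everywhere independent constraint gradients, on which Algorithm (2.1) with $B_k=I$ behaves as follows.*

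*a) For every $0<\epsilon<\frac13$,*

$$
\|\nabla_xL(x_k,u)\|>\eta\quad\text{for all }u\in\mathbb R^3\text{ with }u_2,u_3\ge0\tag{17}
$$

*holds whenever $k\le c/(\eta\min(\epsilon,\eta))$.*

*b) For $\epsilon=0$, the sequence $\{x_k\}$ is infinite and bounded, and (17) holds for all $k$. No accumulation point is a Kuhn-Tucker point.*

*In both cases, the iterations in question satisfy Assumption (2.2) with $\Lambda=\Lambda_0$.*

**Proof:** If $\epsilon=0$, Lemmas (3.1) and (3.2) apply to all laps. If $\epsilon>0$, let $i$ be the first index with $h_i\le\epsilon$. Then laps $0,\dots,i$ start regularly. Lemma (3.1) still applies to lap $i$, so the two lemmas describe at least the first $\max(4/\omega^2,\,c_1/(\omega\epsilon))$ iterations.

In all these iterations, $x_k$ and $x_k+d_k$ lie in $X$, and $\|d_k\|\le3$, $\|u_k\|\le M+2$, $\delta_k\le\bar\delta$. This gives Assumption (2.2).

To prove (17), choose at each of these iterates the vector

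$$
e=\begin{cases}
e_t-S'e_y-Z'e_q&\text{in regions I and II},\\
e_t+e_z&\text{in region III},\\
e_t-e_z&\text{in region IV},\\
e_s&\text{in region V}.
\end{cases}
$$

Then $\nabla g_j^Te=0$ for all $j$, and $\nabla f^Te\le-\omega$. In region I this uses the fact that $q\ne0$ occurs only with $q>0$ and $Z'=1$. Since $\|e\|$ is bounded by an absolute constant, there is an absolute $c_2>0$ with $\|\nabla_xL(x_k,u)\|\ge c_2\omega$ for all $u$. Take $\omega=2\eta/c_2$. By continuity, the same bound holds at every accumulation point in case b). ∎

For $\epsilon=0$, hypotheses (i), (ii), and (iv) of Theorem (4.6) in [8] hold along this run. The remaining hypothesis (iii) bounds $\rho_k$ from below in terms of $v_k$ and the constraint gradients. These are bounded here, so it holds if the initial value of $\rho$ is large. The requirement $\epsilon>0$ therefore cannot be removed from Theorem (4.7) of [8].

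## 4. Global complexity analysis

We now consider any run satisfying Assumption (2.2), with $0<\epsilon\le\infty$. The value $\epsilon=\infty$ means that all gradients are recomputed in every iteration. Let $0<\eta\le1$, and suppose that

$$
\operatorname{res}(x_k,u_k)>\eta,\qquad k=1,\dots,N.\tag{18}
$$

Only these iterations are considered. Fix $0<\theta\le\min(\epsilon,\eta,\frac12)$. The constants $c,C$ may now depend on $\Lambda,m,\beta,\mu,\bar\delta$.

**(4.1) Lemma:** *Let $U=\sum_{j\in K^*}u_j$. In every iteration,*

$$
\|d\|+U\ge c\eta,\qquad\|d\|\ge c\theta,\qquad1\le r_j\le C\theta^{-2},\tag{19}
$$

$$
Q\ge c\Big(\|d\|^2+\theta U+\sum_jr_j\bar g_j^2\Big),\qquad|u_j-v_j|\le C\sqrt{r_j}\,\|d\|.\tag{20}
$$

**Proof:** We have

$$
\nabla_xL(x,u)=-Bd+\sum_{j\in K^*}u_j(a_j-\nabla g_j).
$$

If $j\le m_e$, or $g_j<0$, or $u_j\ne0$, the conditions of (4) imply $(1-\bar\delta)|g_j|\le\Lambda\|d\|$. Thus $\operatorname{res}(x,u)\le C(\|d\|+U)$, which gives the first inequality.

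If $U=0$, the second inequality follows at once. If $U>0$, then $a_j^Td=-g_j<-\epsilon$ for some $j\in K^*$, and so $\|d\|\ge\theta/\Lambda$. The other statements follow from (5), (7), and $\|v_k\|\le\Lambda$. ∎

Put $\nu_j=v_j/r_j-g_j$ and $P=\{j>m_e:\nu_j>0\}\subseteq J^*$. The next lemma shows that a step much shorter than $\theta$ must be caused by an index in $P$ whose linearized constraint has positive slack. Along the search direction we write

$$
\nu_j(\alpha)=\frac{v_j+\alpha(u_j-v_j)}{r_j}-g_j(x+\alpha d).
$$

**(4.2) Lemma:** *a) If $j\in J^*$, $0\le\alpha\le1$, and $\alpha\|d\|\le\theta$, then*

$$
\nu_j(\alpha)=\nu_j+\alpha(1-\delta)(g_j-\bar g_j)-\alpha w_j+\zeta_j,\qquad\sqrt{r_j}\,|\zeta_j|\le C\alpha\sqrt Q.\tag{21}
$$

*b) There is $c_0>0$ such that $\alpha_k\|d_k\|\le c_0\theta$ implies*

$$
\alpha_kr_jw_j^2\ge cQ_k\quad\text{for some }j\in P.\tag{22}
$$

**Proof:** Put $\ell=\alpha\|d\|/\theta$. By (19), $\alpha\le C\ell$. The identity in (21) holds with

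$$
\zeta_j=\alpha\Big(\frac{u_j-v_j}{r_j}+(1-\delta)\bar g_j\Big)+\zeta_j',
$$

where the Taylor remainder satisfies $|\zeta_j'|\le\Lambda\alpha^2\|d\|^2$. By (19) and (20), $\sqrt{r_j}|\zeta_j'|\le C\alpha\ell\sqrt Q$. Together with (20), this proves a).

For b), let $\ell\le1/\Lambda$. We bound the amount by which each term of $\varphi(\alpha)$ exceeds its linearization at zero. For $f$ it is at most $C\alpha^2Q$.

For $j\in K^*$ we have $g_j(x+\alpha d)\ge0$. The $j$-th term is then nonpositive, while its value and derivative at zero vanish.

For $j\in J^*$, the $j$-th term is

$$
H_j(\nu_j(\alpha))-\frac{(v_j+\alpha(u_j-v_j))^2}{2r_j},
$$

where $H_j(\nu)=\frac12r_j\nu^2$ for $j\le m_e$ and $H_j(\nu)=\frac12r_j\max(\nu,0)^2$ otherwise. The second summand is concave in $\alpha$ and causes no excess. For the first we distinguish two cases.

- If $j>m_e$ and $\nu_j\le0$, then $g_j-\bar g_j=-\nu_j$, so $\nu_j(\alpha)\le\zeta_j$. The excess is at most $\frac12r_j\zeta_j^2$.
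- Otherwise $g_j=\bar g_j$. Since $H_j'(\nu_j)=\pi_j$ and $H_j'$ has Lipschitz constant $r_j$, the excess is at most $|\pi_j\zeta_j'|+r_j\alpha^2w_j^2+r_j\zeta_j^2$.

Here $r_j\zeta_j^2\le C\alpha^2Q$ and

$$
|\pi_j\zeta_j'|\le|v_j\zeta_j'|+\sqrt{r_j}|\bar g_j|\cdot\sqrt{r_j}|\zeta_j'|\le C\alpha\ell Q .
$$

As $w_j=0$ for $j\le m_e$, we obtain

$$
\varphi(\alpha)\le\varphi(0)-\alpha(1-C\ell)Q+\alpha^2\sum_{j\in P}r_jw_j^2.\tag{23}
$$

Let $\alpha_k\|d_k\|\le c_0\theta$ with $c_0$ small. Then $\alpha_k<1$, so a trial value $\alpha\le\alpha_k/\beta$ was rejected. For this value, (23) applies with $C\ell\le\frac14$. The failure of (6) gives $\alpha\sum_Pr_jw_j^2\ge Q/4$, and (22) follows. ∎

By (19), there is $k_0\le C/\theta$ such that no penalty parameter decreases at any iteration $k\ge k_0$. We may assume $N\ge k_0$. The iterations $k_0,\dots,N$ can be split into at most $C\log(1/\theta)$ intervals, called *phases*. On each phase there are numbers $R_j$ with $R_j\le r_j^{(k+1)}\le2R_j$ for all $j$.

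Fix $0<\kappa<1$. Call iteration $k$ *short* if $\alpha_k\|d_k\|\le\theta^{1+3\kappa}$, and put $n_0=\lfloor\theta^{-\kappa/4}\rfloor$.

**(4.3) Lemma:** *If $\theta$ is sufficiently small, depending on $\kappa$ and the constants above, then no phase contains $n_0$ consecutive short iterations.*

**Proof:** Suppose that such iterations exist. For each of them choose an index $j_k$ satisfying (22), and put

$$
\Delta_k=\sqrt{R_{j_k}}\,\alpha_kw_{j_k}.
$$

By (7), $Q_k\ge\pi_jw_j=r_j\nu_jw_j$ for $j\in P$. Hence (22) implies

$$
\Delta_k^2\ge c\alpha_kQ_k,\qquad0<\sqrt{R_{j_k}}\,\nu_{j_k}^{(k)}\le C\Delta_k.\tag{24}
$$

Since $w_j\le C$ and $Q_k\ge c\theta^2$, (19) and (22) also give $c\theta^3\le\Delta_k\le C/\theta$. For small $\theta$, the numbers $\Delta_k$ therefore fall into $\lceil6/\kappa\rceil$ consecutive classes of the form $[D,D\theta^{-\kappa})$.

We claim that in every interval of these iterations, the highest class that occurs has at most $C\log(1/\theta)$ members.

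Fix such an interval, and let $[D,D\theta^{-\kappa})$ be its highest class. By (19), (21), and (24), each of its iterations satisfies, for small $\theta$ and all $j\in J_k^*$,

$$
\alpha_k\le C\theta^{3\kappa}\le\frac1{4n_0},\qquad
\sqrt{R_j}\,|\zeta_j|\le C\sqrt{\alpha_k}\,\Delta_k\le C\theta^{\kappa/2}D\le\frac D{4n_0}.\tag{25}
$$

Fix $j>m_e$, and let $k_1<\dots<k_l$ be the members of the highest class with $j_k=j$. Since the penalty parameters do not decrease, $\nu_j^{(k+1)}\le\nu_j(\alpha_k)$.

First, $j\in J_k^*$ for $k_1\le k\le k_l$. Indeed, $j\in K_k^*$ would give $\nu_j^{(k)}<-\theta$. By (20), a short iteration raises $\nu_j$ by at most $C\alpha_k\|d_k\|\le C\theta^{1+3\kappa}$. Thus $\nu_j$ could not become positive within $n_0$ iterations, contrary to (24) at $k_l$.

Put $Y_k=\max\big(\sqrt{R_j}\,\nu_j^{(k)},-D\big)$. We have $g_j-\bar g_j=\max(-\nu_j,0)$, and the function $\nu\mapsto\nu+\alpha_k(1-\delta_k)\max(-\nu,0)$ is nondecreasing. Therefore (21) and (25) yield, for $k_1\le k<k_l$ and $i<l$,

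$$
Y_{k+1}\le Y_k+\frac D{2n_0},\qquad
Y_{k_i+1}\le\max(Y_{k_i}-\Delta_{k_i},-D)+\frac D{2n_0}.
$$

Let $E_i=Y_{k_i}+(k_l-k_i)D/(2n_0)$. By (24), $0<E_i\le C\Delta_{k_i}$. The last two inequalities give

$$
E_{i+1}\le\max(E_i-\Delta_{k_i},\,-D/2).
$$

Since $E_{i+1}>0$, we conclude that $E_i>\Delta_{k_i}\ge D$ and $E_{i+1}\le(1-c)E_i$ for $i<l$. As $E_1\le CD\theta^{-\kappa}$, it follows that $l\le C\log(1/\theta)$. Summation over $j$ proves the claim, with a bound $l_0\le C\log(1/\theta)$.

Deleting the members of the highest class from an interval leaves at most $l_0+1$ intervals in which only lower classes occur. Induction on the number of classes gives

$$
n_0<(l_0+1)^{\lceil6/\kappa\rceil}.
$$

This is false for small $\theta$. ∎

In the final proof we control the effect of increasing a penalty parameter through the bound $r_j\|d\|^2\le C$, which holds at the time of the increase. This idea is also used in [4].

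**(4.4) Theorem:** *Let $0<\epsilon\le\infty$ and $0<\eta\le1$. Suppose that the first $N$ iterations of Algorithm (2.1) satisfy Assumption (2.2) and (18). Then, for every $\kappa>0$,*

$$
N\le\frac{C_\kappa}{\eta\,\min(\epsilon,\eta)^{1+\kappa}},
$$

*where $C_\kappa$ depends only on $\kappa,\Lambda,m,\beta,\mu,\bar\delta$.*

**Proof:** It suffices to take $\kappa<1$ and prove the bound with exponent $1+4\kappa$. Let $\theta=\theta_0\min(\epsilon,\eta)$, with a constant $\theta_0$ so small that Lemma (4.3) applies. Call iteration $k$ *productive* if

$$
\alpha_kQ_k\ge c\,\theta^{1+3\kappa}\Big(\eta+\sum_jr_j\bar g_j^2\Big),\tag{26}
$$

where $c$ is a sufficiently small constant.

By (19) and (20), every iteration with $\alpha_k=1$ is productive. So is every iteration that is not short and has $U_k=0$, because then $c\eta\le\|d_k\|\le\Lambda$.

Any $(m+1)n_0$ consecutive iterations of a phase include a productive one. This is clear if one of them has $\alpha_k=1$. Otherwise, a positive multiplier estimate of an inequality constraint stays positive throughout these iterations. Each iteration with $U_k>0$ turns a zero estimate into a positive one, so there are at most $m$ such iterations. By Lemma (4.3), at least $m+1$ iterations are not short, and one of them has $U_k=0$.

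It remains to count the productive iterations. Put $\Phi_k=\varphi_k(0)$ and

$$
I_k=\phi_{r_{k+1}}(x_k,v_k)-\phi_{r_k}(x_k,v_k).
$$

By (3), $I_k\ge0$ for $k\ge k_0$. Since $|\bar g_j|\le|g_j|\le\Lambda$, (2) and (6) give

$$
\Big|\Phi_k-\tfrac12\sum_jr_j\bar g_j^2\Big|\le C_0,\qquad\Phi_{k+1}\le\Phi_k-\mu\alpha_kQ_k+I_{k+1}.\tag{27}
$$

Suppose that the $j$-th penalty parameter increases in iteration $k$. Then $r_j^{(k+1)}\le C/\|d_k\|^2$. Consider any value $r\in[r_j^{(k)},r_j^{(k+1)}]$ and the corresponding $\bar g_j$.

- If $j\le m_e$ or $g_j<0$, then $|\bar g_j|=|g_j|\le C\|d_k\|$.
- Otherwise $0\le\bar g_j\le v_j/r$.

In both cases $r\bar g_j^2\le C$. Integrating the last formula of (3), we obtain

$$
\sum_{k=k_0}^NI_k\le C\sum_j\log\frac{r_j^{(N+1)}}{r_j^{(k_0)}}\le C\log\frac1\theta .
$$

For $k_0\le k\le N$, define $W_k=\Phi_k+C_0+\sum_{k<i\le N}I_i$. By (19) and (27),

$$
0\le W_k\le\tfrac12\sum_jr_j\bar g_j^2+C_1\log\frac1\theta\le C\theta^{-2},
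$$

and $W_{k+1}\le W_k-\mu\alpha_kQ_k$ for $k<N$.

As long as $W_k\ge2C_1\log(1/\theta)$, a productive iteration multiplies $W_k$ by at most $1-c\theta^{1+3\kappa}$. In every case it reduces $W_k$ by at least $c\theta^{1+3\kappa}\eta$. There are therefore at most $C\theta^{-1-3\kappa}\eta^{-1}\log(1/\theta)$ productive iterations with $k\ge k_0$. Taking account of the number of phases, we get

$$
N\le k_0+C\,n_0\,\theta^{-1-3\kappa}\eta^{-1}\log\frac1\theta\le C_\kappa\,\theta^{-1-4\kappa}\eta^{-1}.\qquad∎
$$

Theorems (3.3) and (4.4) combine as follows.

**(4.5) Corollary:** *Fix $m=3$ and $\Lambda\ge\Lambda_0$. Let $N(\epsilon,\eta)$ be the supremum of all $N$ for which the first $N$ iterations of some run satisfy Assumption (2.2) and (18). For $0<\epsilon<\frac13$, $0<\eta\le\min(\eta_0,1)$, and every $\kappa>0$,*

$$
\frac c{\eta\min(\epsilon,\eta)}\le N(\epsilon,\eta)\le\frac{C_\kappa}{\eta\min(\epsilon,\eta)^{1+\kappa}},
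$$

*whereas $N(0,\eta)=\infty$.*

## 5. Further comments

One of the stopping tests proposed in [8] is $\|\nabla_xL(x_k,u_k)\|^2\le\epsilon$, and the same $\epsilon$ is suggested as the threshold. For this test, evaluated with current gradients, the suggestion amounts to $\epsilon=\eta^2$. Theorem (3.3) shows that $c\eta^{-3}$ iterations may then be needed.

With any threshold $\epsilon\ge\eta$, Theorem (4.4) gives $O(\eta^{-2-\kappa})$ iterations under Assumption (2.2). This is the same bound that it gives when all gradients are recomputed. A threshold proportional to the desired residual thus preserves the exponent two, while every choice $\epsilon=\eta^\gamma$ with $\gamma>1$ raises it to $1+\gamma$.

The example is nonconvex and uses $B_k=I$. This choice is admitted by the convergence theory of [8], but we prove no lower bound for the modified BFGS matrices recommended there for implementation. Our constants have not been optimized, and the example does not describe typical numerical performance. Finally, we have not decided whether the factor $\min(\epsilon,\eta)^{-\kappa}$ in the upper bound can be removed.
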